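\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\BH}{{\rm BH}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}

\begin{document}

\title{A Short Proof of FDR Control for Multiple Testing of Local Maxima in Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Cheng and Schwartzman that the Benjamini-Hochberg procedure, applied to the local maxima of a smoothed image with stationary Gaussian noise, asymptotically controls the false discovery rate (FDR). Once all true peaks are detected, an exact identity expresses the error in the false discovery proportion through counts of local maxima of the noise alone. Neither the limit of the random threshold nor any moment of a count in the signal region is then needed. For a search cube of side $L$ in $\R^N$ and signal strength $a$, the original upper bound, with error $O(a^{-1}+L^{-N/4})$, becomes an equality with error $O(a^{-2}+L^{-N/3})$. Power consistency follows with no further work.
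\end{abstract}

{\bf Keywords:} Gaussian random field; peak detection; Benjamini-Hochberg procedure; Kac-Rice formula; false discovery rate.

\section{Introduction}

Peaks in a noisy image can be found by smoothing the image and testing the height of each local maximum. Errors are then counted in peaks rather than pixels. The tests are dependent, however, and their number is random, so the classical guarantee for the Benjamini-Hochberg (BH) procedure \cite{BH} does not apply.

Schwartzman, Gavrilov and Adler \cite{SGA} proved that in one dimension this method controls the false discovery rate (FDR) as the domain and the signal grow. Cheng and Schwartzman \cite{CS} treated every dimension, allowed a pre-threshold and obtained rates. Their main result, \cite[Theorem 3]{CS}, is the subject of this paper; numbers refer to the arXiv version. Related results have since been obtained for the sphere \cite{CCFMS} and for rotated templates \cite{MS}, under different models.

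The proof in \cite{CS} follows the random BH threshold. It bounds the variance of the number of local maxima of the non-stationary signal-plus-noise field, and expands their mean number in the signal region by the Laplace method. From these it derives a limit and a deviation bound for the threshold, transfers expected counts from the limiting threshold to the random one, and concludes with an inequality from \cite{SGA}.

The proof given here has three steps:
\begin{enumerate}[label={(\arabic*)}]
\item {\em Signal}: on one event of high probability, each peak yields exactly one local maximum, and that maximum is high (Lemma \ref{lem:signal}).
\item {\em Testing}: when these maxima are all significant, the false discovery proportion differs from its target by at most a multiple of the discrepancy of the null p-values (Lemma \ref{lem:BH}). This step is deterministic.
\item {\em Noise}: the discrepancy is small, because counts of local maxima of the stationary noise have variance at most of the order of the volume (Lemma \ref{lem:noise}).
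\end{enumerate}

Step (2) replaces the whole analysis of the threshold. Since it holds realization by realization, the exceptional event in step (1) costs only its probability. This removes the Laplace expansion and every Kac-Rice computation that involves the signal. The only results quoted in the proof are the Borell-TIS inequality and the Kac-Rice formula. In particular, the variance bound is proved in full, including the contribution of nearby pairs of points, which is not treated separately in \cite{CS}.

Several ingredients are known. The geometric argument in step (1) is that of \cite{SGA,CS}. Studying BH through the empirical process of the null p-values is standard \cite{STS,FZ}, and the situation in step (2) is a dependent analogue of the Dirac-uniform configuration \cite{FR}. In step (3), distant points are compared with independent ones, as in \cite{CS,Nic}; nearby points are handled by the divided differences familiar from work on finiteness of the second moment \cite{EF,AL}; the spectral argument for nondegeneracy is standard (see \cite{Nic}); and uniformity comes from the grid used to prove the Glivenko-Cantelli theorem. The contribution is the reduction of the theorem to these ingredients, and the sharper conclusion that results.

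\section{The multiple testing scheme}

\subsection{The model}
\label{sec:model}
The setting is that of \cite[Section 2]{CS}. After smoothing with a kernel of fixed bandwidth $\gamma$, the observed field is
\[
y_\gamma(t)=\sum_j a_jh_{j,\gamma}(t)+z_\gamma(t),\qquad t\in\R^N,\quad a_j>0.
\]
The noise $z_\gamma$ is a centered stationary Gaussian field with positive variance and thrice differentiable paths. Its covariance function $r_\gamma$ satisfies
\begin{equation}
\label{eq:cov}
\int_{\R^N}\kappa(t)\,dt<\infty,\qquad \kappa(t)=\max_{|k|\le4}|\partial^kr_\gamma(t)|.
\end{equation}

Peak $j$ has support $S_j$ before smoothing. Its smoothed shape $h_{j,\gamma}$ has mode $\tau_j$ and compact support $S_{j,\gamma}\supset S_j$, and is twice differentiable in the interior of that support. The sets $S_{j,\gamma}$ are disjoint. A closed ball $I_j^{\rm mode}$ of radius $\delta>0$ about $\tau_j$ lies in $S_j$ and in the interior of $S_{j,\gamma}$. Put $I_j^{\rm side}=S_{j,\gamma}\setminus I_j^{\rm mode}$ and $e_j(t)=(\tau_j-t)/\|\tau_j-t\|$. The uniformity assumptions of \cite{CS} provide a constant $b>0$ such that, for every $j$,
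\begin{equation}
\label{eq:shape}
h_{j,\gamma}(\tau_j)\ge b,\qquad
\langle\nabla h_{j,\gamma},e_j\rangle\ge b\ \text{ on } I_j^{\rm side},\qquad
\nabla^2h_{j,\gamma}\preceq-bI\ \text{ on } I_j^{\rm mode}.
\end{equation}
On the boundary of $S_{j,\gamma}$, the derivative along $e_j$ is one-sided.

The search region is $U(L)=(-L/2,L/2)^N$. Boundary effects are ignored, as in \cite{CS}: $U(L)$ contains the supports $S_{j,\gamma}$, $1\le j\le J$, and meets no others. Write $\mathbb{S}_{1,\gamma}$ for their union and $\mathbb{S}_{0,\gamma}=U(L)\setminus\mathbb{S}_{1,\gamma}$. On the open set $\mathbb{S}_{0,\gamma}$ we have $y_\gamma=z_\gamma$.

\begin{remark}
In \cite[Eq.\ (5)]{CS} the integral in \eqref{eq:cov} is printed over $[0,\infty)^N$. The proof of Lemma 12 there lets this orthant stand for all $2^N$, so the condition actually used is \eqref{eq:cov}, and we read the hypothesis in that way. The two forms agree if $N=1$, or if $r_\gamma$ is even in each coordinate. In general one orthant is not enough even to define the p-values. For example, if $N\ge2$ and $Z$ has covariance $e^{-s^2}$, then $Z(t_1+\dots+t_N)$ satisfies the one-orthant condition but has no nondegenerate local maximum.
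\end{remark}

\subsection{The STEM algorithm}
For $u\in[-\infty,\infty)$, let
\[
\tilde T(u)=\{t\in U(L):\ y_\gamma(t)>u,\ \nabla y_\gamma(t)=0,\ \nabla^2y_\gamma(t)\prec0\}.
\]

\begin{alg}[Smoothing and testing of maxima \cite{SGA,CS}]
Fix a pre-threshold $v\in[-\infty,\infty)$ and a level $\alpha\in(0,1)$.
\begin{enumerate}[label={(\arabic*)}]
\item {\em Candidate peaks}: take the points of $\tilde T(v)$, and let $m$ be their number.
\item {\em P-values}: compute their p-values as in Section \ref{sec:p}, and order them as $p_{(1)}\le\dots\le p_{(m)}$.
\item {\em BH procedure}: let $R$ be the largest $i$ with $p_{(i)}<\alpha i/m$, and declare significant the candidates with p-value below $\alpha R/m$. If there is no such $i$, set $R=0$ and declare none.
\end{enumerate}
\end{alg}

By the maximality of $R$, exactly $R$ candidates are significant. In the version with a fixed threshold $u>v$, the significant candidates are instead the points of $\tilde T(u)$, and $R$ is again their number.

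\subsection{Error and power definitions}
Let $V$ count the significant candidates outside $\bigcup_{j\le J}S_j$. The FDR is the expectation of the false discovery proportion $V/(R\vee1)$. The power is the expected fraction of the sets $S_1,\dots,S_J$ that contain a significant candidate. These are written $\FDR(u)$ and $\Power(u)$ for a fixed threshold, and $\FDR_{\BH}(v)$ and $\Power_{\BH}(v)$ for the BH procedure.

\section{Detection of peaks by the height distribution}

\subsection{P-values}
\label{sec:p}
For a bounded Borel set $B$, count the local maxima of the noise above $u$ by
\[
m_0(B,u)=\#\{t\in B:\ z_\gamma(t)>u,\ \nabla z_\gamma(t)=0,\ \nabla^2z_\gamma(t)\prec0\},
\]
and let $\lambda(u)=\E[m_0(U(1),u)]$. This is the quantity $\E[\tilde m_{0,\gamma}(U(1),u)]$ of \cite{CS}. A candidate of height $u>v$ receives the p-value
\[
F_\gamma(u,v)=\lambda(u)/\lambda(v).
\]
By Lemma \ref{lem:noise} below, this is well defined, continuous and strictly decreasing in $u$.

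\subsection{Error control and power consistency}
The conditions are those of \cite{CS}:
\begin{enumerate}
\item[(C1)] The signal and the noise are as in Section \ref{sec:model}.
\item[(C2)] Both $L$ and $a=\inf_ja_j$ tend to infinity, with $\log L=o(a^2)$. For some $A_1>0$ and $A_{2,\gamma}\in[0,1)$,
\[
|J/L^N-A_1|+\big||\mathbb{S}_{1,\gamma}|/L^N-A_{2,\gamma}\big|=O(a^{-2}+L^{-N/2}).
\]
\end{enumerate}
Define
\[
\pi_0(u)=\frac{\lambda(u)(1-A_{2,\gamma})}{\lambda(u)(1-A_{2,\gamma})+A_1}.
\]

\begin{thm}
\label{thm:FDR}
Assume (C1) and (C2).

(i) For a fixed threshold $u>v$,
\[
\FDR(u)=\pi_0(u)+O(a^{-2}+L^{-N/2}).
\]

(ii) For the BH procedure with a fixed pre-threshold $v\in[-\infty,\infty)$,
\[
\FDR_{\BH}(v)=\alpha\pi_0(v)+O(a^{-2}+L^{-N/3}).
\]
\end{thm}

This contains \cite[Theorem 3]{CS}, which asserts the upper bound in (i), and the upper bound in (ii) with the larger error $O(a^{-1}+L^{-N/4})$. The proof is in Section \ref{sec:FDRproof}. It also gives the following sharper form of \cite[Theorem 5]{CS}.

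\begin{thm}
\label{thm:power}
Assume (C1) and (C2), and fix $u$ and $v$. For some $c>0$, both $\Power(u)$ and $\Power_{\BH}(v)$ are $1-O(e^{-ca^2})$.
\end{thm}

\section{Detection of peaks by the approximate overshoot distribution}
When $\lambda$ is not known explicitly, $F_\gamma$ is replaced in \cite{CS} by an explicit function $K_\gamma$ built from a Hermite polynomial. Its relevant properties, taken in \cite[Section 4.1]{CS} from \cite{CS15}, are that $\beta_\gamma(v)=\lim_{u\to\infty}F_\gamma(u,v)/K_\gamma(u,v)$ exists and that, for some $\varepsilon_0>0$,
\begin{equation}
\label{eq:approx}
\eta(v):=\sup_{u>v}\left|\frac{F_\gamma(u,v)}{K_\gamma(u,v)}-1\right|=o(e^{-\varepsilon_0v^2})\qquad\text{as }v\to\infty.
\end{equation}
These properties play no part in Theorems \ref{thm:FDR} and \ref{thm:power}. Given them, the same argument recovers \cite[Theorem 8]{CS}.

\begin{cor}
\label{cor:os}
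Assume (C1) and (C2), and compute the p-values from a function $K_\gamma$ with these two properties. If $v\to\infty$ with $v^2=o(\log L)$ and $v^2=o(\log a)$, then for some $c>0$,
\[
\FDR_{\BH}(v)=\alpha\pi_0(v)\beta_\gamma(v)\big(1+o(e^{-\varepsilon_0v^2})\big),\qquad
\Power_{\BH}(v)=1-O(e^{-ca^2}).
\]
\end{cor}

\section{Technical details}

Write $y=y_\gamma$, $z=z_\gamma$ and $H=\nabla^2z$. Matrices carry the operator norm. The positive constants $c$ and $C$ may change from line to line, but do not depend on $L$, $a$, $u$ or $v$. Two standard results are used.

{\em Borell-TIS inequality} \cite[Theorem 2.1.1]{AT}, in the following weak form. A continuous centered Gaussian field $g$ on a compact cube satisfies $\P(\sup|g|>x)\le Ce^{-cx^2}$ for $x\ge0$, with constants depending on the law of $g$.

{\em Kac-Rice formula} (\cite[Theorems 6.2 and 6.4]{AW}, whose hypothesis that there are no degenerate zeros is automatic by \cite[Proposition 2.1]{AAL}). Let $Z:O\to\R^d$ be a Gaussian field with $C^1$ paths on an open set $O\subset\R^d$, with each $Z(t)$ nondegenerate. Let $Y$ be a continuous vector-valued field, jointly Gaussian with $Z$. Then, for open $G$ and Borel $B\subset O$,
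\[
\E\,\#\{t\in B:Z(t)=0,\,Y(t)\in G\}
=\int_B\E\big[|\det Z'(t)|\mathbf{1}_{\{Y(t)\in G\}}\,\big|\,Z(t)=0\big]\,p_{Z(t)}(0)\,dt.
\]
The indicator is allowed because it is an increasing limit of bounded continuous weights.

\subsection{Supporting results}

\begin{lemma}
\label{lem:signal}
Assume (C1) and (C2). Let $\Omega$ be the event that $|z|$, $\|\nabla z\|$ and $\|H\|$ are at most $ab/2$ throughout $U(L)$. Then $\P(\Omega^c)=O(e^{-ca^2})$. On $\Omega$, each $S_{j,\gamma}$, $1\le j\le J$, contains exactly one point of $\tilde T(-\infty)$. This point lies in $S_j$ and has height at least $ab/2$.
\end{lemma}

\begin{proof}
Cover $U(L)$ by $\lceil L\rceil^N$ unit cubes, and apply the Borell-TIS inequality to $z$ and its first and second derivatives. By stationarity, $\P(\Omega^c)\le C\lceil L\rceil^Ne^{-ca^2}$. The factor $\lceil L\rceil^N$ is absorbed because $\log L=o(a^2)$.

On $\Omega$, \eqref{eq:shape} gives $\langle\nabla y,e_j\rangle\ge ab/2$ on $I_j^{\rm side}$, and by continuity on the sphere $\partial I_j^{\rm mode}$. So $y$ has no critical point in $I_j^{\rm side}$, and its maximum over $I_j^{\rm mode}$ is attained in the interior. Since $\nabla^2y\preceq-(ab/2)I$ on that ball, the maximizer is the only critical point there. Its height is at least $y(\tau_j)\ge ab/2$.
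\end{proof}

\begin{lemma}
\label{lem:BH}
Apply the BH procedure at level $\alpha\in(0,1)$ to $m$ numbers in $[0,1)$, among which $J\ge1$ designated ones are below $\alpha J/m$. Let $M(p)$ count the undesignated numbers below $p$. For any real $n\ge0$, put
\[
\Delta(p)=M(p)-np,\qquad D=\sup_{0\le p\le1}|\Delta(p)|.
\]
Then all designated numbers are significant, and $V=R-J$ satisfies
\[
\left|\frac VR-\frac{\alpha n}{n+J}\right|\le\frac{2D}{J}.
\]
\end{lemma}

\begin{proof}
Since $p_{(J)}<\alpha J/m$, we have $R\ge J$. The cutoff $q=\alpha R/m$ therefore exceeds every designated number, and
\[
V=M(q)=nq+\Delta(q),\qquad \alpha R=qm=q\,(n+J+\Delta(1)).
\]
Multiplying the second equation by $n/(n+J)$ and subtracting it from the first gives
\[
V-\frac{\alpha n}{n+J}\,R=\Delta(q)-\frac{nq}{n+J}\,\Delta(1).
\]
The right side is at most $2D$ in absolute value, whatever the value of $q\in[0,1]$. Divide by $R\ge J$.
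\end{proof}

\begin{lemma}
\label{lem:noise}
Assume (C1). The function $\lambda$ is finite, continuous and strictly decreasing on $[-\infty,\infty]$, and $ce^{-Cu^2}\le\lambda(u)\le Ce^{-cu^2}$ for $u\ge0$. For every $u$ and every bounded Borel set $B$,
\[
\E[m_0(B,u)]=\lambda(u)|B|,\qquad \Var(m_0(B,u))\le C|B|.
\]
\end{lemma}

\begin{proof}
(1) {\em Nondegeneracy.} Let $X(t)=(z(t),\nabla z(t),H(t))$, listing each distinct derivative once. Let $\Sigma(t)$ be the covariance matrix of $(X(0),X(t))$. As $r_\gamma$ is integrable and nonzero, $z$ has a continuous spectral density $f$, which is positive on some ball. A linear combination of the entries of $(X(0),X(t))$ has variance
\[
\int_{\R^N}\big|P(i\xi)+Q(i\xi)e^{i\langle\xi,t\rangle}\big|^2f(\xi)\,d\xi,
\]
where the polynomials $P$ and $Q$ carry its coefficients. If this is zero, the analytic function inside the modulus vanishes on a ball, and hence everywhere. For $t\ne0$ the exponential is not a rational function, so $P=Q=0$. Thus $\Sigma(t)$ is positive definite for $t\ne0$, and so is its diagonal block $\Gamma={\rm Cov}(X(0))$.

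(2) {\em Moments.} Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. On the space of values $(x,g,A)$ of $X(0)$, define the measure
\[
\nu_u=\mathbf{1}_{\{x>u,\ A\prec0\}}\,|\det A|\,dx\,\delta_0(dg)\,dA,
\]
where $\delta_0$ is the point mass at $0$. The Kac-Rice formula for $\nabla z$ gives $\E[m_0(B,u)]=\lambda(u)|B|$ with $\lambda(u)=\int\phi_\Gamma\,d\nu_u$. The stated properties of $\lambda$ follow from $ce^{-C\|w\|^2}\le\phi_\Gamma(w)\le Ce^{-c\|w\|^2}$.

The same formula for $(\nabla z(s),\nabla z(t))$ on $\{s\ne t\}$ counts ordered pairs of distinct maxima. It gives
\[
\Var(m_0(B,u))=\lambda(u)|B|+\int_B\int_B\big(\rho_u(t-s)-\lambda(u)^2\big)\,ds\,dt,
\]
where $\rho_u(t)=\int\phi_{\Sigma(t)}\,d(\nu_u\otimes\nu_u)$. It suffices to bound $|\rho_u(t)-\lambda(u)^2|$ by an integrable function of $t$ that does not depend on $u$.

(3) {\em Distant points: $\|t\|\ge1$.} Let $\Sigma_\infty={\rm diag}(\Gamma,\Gamma)$. The entries of $\Sigma(t)-\Sigma_\infty$ are bounded by $\kappa(t)$, which tends to $0$ at infinity by the Riemann-Lebesgue lemma. By (1) and compactness, $\Sigma_\infty$ and all $\Sigma(t)$ with $\|t\|\ge1$ lie in one convex set $\{cI\preceq\Sigma\preceq CI\}$. On this set, the gradient of $\phi_\Sigma(w)$ with respect to $\Sigma$ is bounded by $Ce^{-c\|w\|^2}$. The mean value theorem gives
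\[
|\rho_u(t)-\lambda(u)^2|\le\int|\phi_{\Sigma(t)}-\phi_{\Sigma_\infty}|\,d(\nu_{-\infty}\otimes\nu_{-\infty})\le C\kappa(t),
\]
which is integrable by \eqref{eq:cov}.

(4) {\em Nearby points: $t=se$ with $\|e\|=1$ and $0<s\le1$.} Put
\[
W=\frac{\nabla z(se)-\nabla z(0)}{s}=\int_0^1H(\theta se)\,e\,d\theta.
\]
The integral extends $W$ to $s=0$, where it equals $H(0)e$. The covariance of $(\nabla z(0),W)$ is continuous on the compact set $\{0\le s\le1,\ \|e\|=1\}$, and is positive definite there by (1). So the density of this vector is uniformly bounded, and that of $(\nabla z(0),\nabla z(t))$ is at most $Cs^{-N}$. Dropping the indicators in $\rho_u$, and using $|\det A|\le\|Ae\|\,\|A\|^{N-1}$, we obtain
\[
\rho_u(t)\le Cs^{-N}\,\E\big[\|H(0)e-W\|\,\|H(0)\|^{N-1}\|H(t)\|^N\,\big|\,\nabla z(0)=W=0\big].
\]
The field $H$ is stationary, Gaussian and differentiable, so it is Lipschitz in mean square. Hence $\E\|H(0)e-W\|^2\le Cs^2$. The conditioning leaves all entries centered Gaussian and does not increase their variances. By H\"older's inequality, the conditional expectation is therefore at most $Cs$. Thus $|\rho_u(t)-\lambda(u)^2|\le C\|t\|^{1-N}$, which is integrable on the unit ball.
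\end{proof}

\subsection{Control of FDR}
\label{sec:FDRproof}

\begin{proof}[Proof of Theorem \ref{thm:FDR}]
Let $B=\mathbb{S}_{0,\gamma}$. By (C2), eventually $J\ge cL^N$, and uniformly in $u$,
\begin{equation}
\label{eq:pi}
\frac{\lambda(u)|B|}{\lambda(u)|B|+J}=\pi_0(u)+O(a^{-2}+L^{-N/2}).
\end{equation}

(i) Take $a$ so large that $ab/2>u$. On $\Omega$, Lemma \ref{lem:signal} gives $V=m_0(B,u)$ and $R=V+J$. The map $x\mapsto x/(x+J)$ is $(1/J)$-Lipschitz on $[0,\infty)$. By Lemma \ref{lem:noise}, $\FDR(u)$ therefore differs from the left side of \eqref{eq:pi} by at most
\[
\P(\Omega^c)+J^{-1}\sqrt{\Var(m_0(B,u))}=O(e^{-ca^2}+L^{-N/2}).
\]

(ii) Let $n=\lambda(v)|B|\le CL^N$. For $0\le p\le1$, let
\[
M(p)=m_0\big(B,\lambda^{-1}(p\lambda(v))\big),
\]
the number of candidates in $B$ with p-value below $p$. Define $\Delta$ and $D$ as in Lemma \ref{lem:BH}. By Lemma \ref{lem:noise}, $\E[M(p)]=np$ and $\E[\Delta(p)^2]\le CL^N$. Since $M$ is nondecreasing and $\Delta(0)=0$, we have $D\le n/\ell+\max_{1\le k\le\ell}|\Delta(k/\ell)|$ for every integer $\ell\ge1$. With $\ell=\lceil L^{N/3}\rceil$, this gives
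\begin{equation}
\label{eq:D}
\E[D]\le\frac n\ell+\Big(\sum_{k=1}^{\ell}\E[\Delta(k/\ell)^2]\Big)^{1/2}\le CL^{2N/3}.
\end{equation}

Take $a$ so large that $ab/2>v$. On $\Omega$ there are $m=J+M(1)$ candidates. The $M(1)$ candidates in $B$ are false. The other $J$ are true, with p-values at most $p_a=\lambda(ab/2)/\lambda(v)$. So Lemma \ref{lem:BH} applies, with the true candidates designated, on the event
\[
\Omega_\alpha=\Omega\cap\{p_a\,(J+M(1))<\alpha J\}.
\]
By Markov's inequality and the upper bound on $\lambda$,
\begin{equation}
\label{eq:good}
\P(\Omega_\alpha^c)\le\P(\Omega^c)+\frac{p_a(J+n)}{\alpha J}=O(e^{-ca^2}).
\end{equation}
The false discovery proportion always lies in $[0,1]$. Hence
\[
\left|\FDR_{\BH}(v)-\frac{\alpha n}{n+J}\right|\le\P(\Omega_\alpha^c)+\frac{2\,\E[D]}{J}=O(e^{-ca^2}+L^{-N/3}),
\]
and \eqref{eq:pi} with $u=v$ completes the proof.
\end{proof}

\subsection{Power}

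\begin{proof}[Proof of Theorem \ref{thm:power}]
For large $a$, all $J$ peaks are detected on $\Omega$ by the fixed threshold, and on $\Omega_\alpha$ by the BH procedure. Both events have probability $1-O(e^{-ca^2})$.
\end{proof}

\subsection{Approximate p-values}

\begin{proof}[Proof of Corollary \ref{cor:os}]
Let $\alpha_\pm=\alpha(1\pm\eta(v))$, which lie in $(\alpha/2,1)$ for large $v$. By \eqref{eq:approx}, for every $x>0$,
\[
F_\gamma(u,v)<\alpha_-x\ \Longrightarrow\ K_\gamma(u,v)<\alpha x\ \Longrightarrow\ F_\gamma(u,v)<\alpha_+x.
\]
So the significant set lies between those obtained from exact p-values at levels $\alpha_-$ and $\alpha_+$. On $\Omega_{\alpha_-}$ all three sets contain the $J$ true candidates. Their false discovery proportions $1-J/R$ are then ordered in the same way, and Lemma \ref{lem:BH} applies to the outer two.

The estimates \eqref{eq:pi} and \eqref{eq:D} are uniform in $v$. The estimate \eqref{eq:good} holds at level $\alpha_-$, because $p_a\le Ce^{-ca^2+Cv^2}$ and $v^2=o(a^2)$. This proves the claim on power, and gives
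\[
|\FDR_{\BH}(v)-\alpha\pi_0(v)|\le\alpha\eta(v)\pi_0(v)+O(a^{-2}+L^{-N/3}).
\]
Since $\pi_0(v)\ge ce^{-Cv^2}$, the growth conditions on $v$ make the last term $o(\pi_0(v)e^{-\varepsilon_0v^2})$. The claim on the FDR now follows from $|\beta_\gamma(v)-1|\le\eta(v)$.
\end{proof}

\end{document}
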